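# A Short Proof of the Redundancy Bound for the Exponentially Decaying Memory Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Meron and Feder showed that their $K$-state exponentially decaying memory (EDM) machine codes every sufficiently long binary sequence within $O(K^{-2/3})$ bits per symbol of its empirical entropy. We prove this theorem by summing one inequality about a single transition. The proof measures the Hellinger distance from the current state to the empirical distribution. In this distance the decay of the memory absorbs the rounding error, so no decomposition into state-gaps or cycles is needed. For $K\ge5$, any initial state and any sequence of length $n$, we obtain a redundancy of at most $38K^{-2/3}+8K^{2/3}/n$ bits per symbol.

## I. Problem setting

A coder reads arbitrary bits $x_1,x_2,\dots$ and must announce a distribution $p_t=(p_t(0),p_t(1))$ before it sees $x_t$. It then spends $-\log_2p_t(x_t)$ bits. The coder $U$ is a time-invariant deterministic machine with $K$ states. Each state carries a fixed distribution, and the current state and bit determine the next state.

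The best constant distribution for $x^n$ is its empirical distribution $q$, which spends the empirical entropy $H_{emp}(x^n)$ per symbol. The redundancy of $U$ on $x^n$, and its worst case over long sequences, are therefore

$$R_U(x^n)=\frac1n\sum_{t=1}^n\log_2\frac{q(x_t)}{p_t(x_t)},\qquad R_U=\limsup_{n\to\infty}\ \max_{x^n}R_U(x^n).$$

The limit in $n$ is left implicit in [1]. The main theorem of [1], which also appears in [2], is that the EDM machine has $R_U=O(K^{-2/3})$. It improved on the $\Theta(\log K/\sqrt K)$ redundancy of the counter with reset [3].

## II. Earlier analyses

We review the closest arguments and indicate what we take from them.

**Accounting by state-gaps:** The proof outlined in [1] spreads the cost of each transition over the gaps between states that it crosses. Every gap then needs two estimates, one for its average cost and one for its proportion of up-steps. Jensen's inequality recombines the gaps. For square loss, Dar and Feder [4] reduce to minimal cycles of states, cut the jumps into sub-steps and pair up-steps with down-steps. None of these steps is used here.

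**Exponential smoothing without rounding:** Mattern analyzed the underlying recursion in exact arithmetic, first by identifying its worst sequences [5] and then with a potential built from Kullback–Leibler divergences [6, Lemma 4.3]. The latter is the closest argument to ours. We follow its plan of a telescoping one-step inequality, and the logarithmic term of our potential appears there. Related telescoping is used in [7]. These analyses do not treat the rounding to $K$ states, which is what determines the exponent $2/3$.

**Looking one step ahead:** A standard device in online learning is to bound the loss of a predictor that has already seen the next outcome, and then to pay for this advantage (see, e.g., [8]). We split the redundancy in this way.

What we add is inequality (2) below, stated in the classical Hellinger distance. It controls the look-ahead code length with a contraction factor to spare, and that factor pays for the rounding.

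## III. The EDM machine

Let $K\ge5$ and $\eta=K^{-2/3}$, so that $\eta<1/2$. The machine of [1] places its probabilities $p(1)$ in $[\eta,1-\eta]$ with density proportional to $(p(0)p(1))^{-1/2}$. To a distribution $p$ attach the unit vector

$$\sqrt p=\big(\sqrt{p(0)},\sqrt{p(1)}\big)=(\cos\theta,\sin\theta),\qquad 0\le\theta\le\pi/2 .$$

The prescribed density is uniform in $\theta$. Thus the states are $K$ equally spaced points on the circular arc from $p(1)=\eta$ to $p(1)=1-\eta$.

On reading the bit $x$ in state $p$, the machine aims at the distribution $y$ given by

$$y(x)=(1-\eta)p(x)+\eta,\qquad y(1-x)=(1-\eta)p(1-x).$$

It moves to the state $p'$ for which $p'(1)$ is nearest to $y(1)$, with any rule for ties.

**Theorem 1:** *For $K\ge5$, every initial state and every binary sequence $x^n$, the EDM machine satisfies*

$$R_U(x^n)\le 38K^{-2/3}+\frac{8K^{2/3}}{n}.$$

*In particular, $R_U\le38K^{-2/3}$.*

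**Proof:** Consider one transition $p\to y\to p'$ on a bit $x$ of the sequence, and note that $q(x)>0$. Put $\lambda=\sqrt{1-\eta}$, so that $1-\lambda\ge\eta/2$. For any distribution $r$, let $d(r)=\|\sqrt r-\sqrt q\|$ in the Euclidean norm. Then

$$d(r)^2=2-2\langle\sqrt r,\sqrt q\rangle\le2 .$$

*The rounding error.* We first check that

$$\|\sqrt{p'}-\sqrt y\|\le\delta,\qquad\text{where }\delta=2/K=2\eta^{3/2}.\tag{1}$$

If $y$ lies between two adjacent states, then $p'$ is one of them, and the arc joining them has length at most $\pi/(2K-2)\le2/K$. Otherwise $p'$ is an end state. Both entries of $y$ are at least $\eta-\eta^2$, so rounding then changes each entry by at most $\eta^2$. Since the entries of $p'$ are at least $\eta$, each square root changes by at most $\eta^2/\sqrt\eta=1/K$. This proves (1).

*Comparing $y$ with $q$.* The vector $w=\sqrt y-\lambda\sqrt p$ vanishes at the symbol $1-x$. Since $\sqrt p$ and $\sqrt y$ are unit vectors,

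$$w(x)\sqrt{y(x)}=\langle w,\sqrt y\rangle=1-\lambda\langle\sqrt p,\sqrt y\rangle\ge1-\lambda .$$

Using this and then $z-1\ge\ln z$, we get

$$\begin{aligned}\lambda d(p)^2-d(y)^2&=2w(x)\sqrt{q(x)}-2(1-\lambda)\\&\ge2(1-\lambda)\left(\sqrt{\frac{q(x)}{y(x)}}-1\right)\ \ge\ (1-\lambda)\ln\frac{q(x)}{y(x)} .\end{aligned}\tag{2}$$

By (1), the triangle inequality and the Cauchy–Schwarz inequality,

$$d(p')^2\le(d(y)+\delta)^2\le\frac{d(y)^2}{\lambda}+\frac{\delta^2}{1-\lambda}.$$

Eliminating $d(y)^2$ from (2), and using $\lambda/(1-\lambda)^2\le4/\eta^2$, gives

$$\ln\frac{q(x)}{y(x)}\le\frac{\lambda}{1-\lambda}\big(d(p)^2-d(p')^2\big)+\frac{4\delta^2}{\eta^2}.\tag{3}$$

*Comparing $p$ with $y$.* For each symbol $b$, (1) and $p'(b)\ge\eta$ give $\sqrt{y(b)/p'(b)}\le1+\delta/\sqrt\eta$. Hence $\ln y(b)\le\ln p'(b)+2\delta/\sqrt\eta$. As $y(1-x)=(1-\eta)p(1-x)$ and $\eta<1/2$,

$$\ln\frac{y(x)}{p(x)}=\ln\frac{y(0)y(1)}{p(0)p(1)}+\ln\frac1{1-\eta}\le\ln\frac{p'(0)p'(1)}{p(0)p(1)}+\frac{4\delta}{\sqrt\eta}+2\eta .\tag{4}$$

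*Summation.* Define

$$\Phi(p)=\frac{\lambda}{1-\lambda}\,d(p)^2+\ln\frac1{4p(0)p(1)} .$$

On the states, the first term lies in $[0,4/\eta]$ and the second in $[0,1/\eta]$. Since $\delta=2\eta^{3/2}$, the error terms in (3) and (4) total $16\eta+8\eta+2\eta$. Adding the two inequalities yields

$$\ln\frac{q(x)}{p(x)}\le\Phi(p)-\Phi(p')+26\eta .$$

Summed over the $n$ transitions, this telescopes to

$$n\,R_U(x^n)\ln2\le26\eta n+5/\eta .$$

The theorem follows because $26/\ln2<38$ and $5/\ln2<8$. ∎

**Remark:** The proof uses the grid only through (1) and the bound $p(b)\ge\eta$ on its states. Any other discretization of the same density with $\delta=O(1/K)$, such as one by cell midpoints, changes only the constants. The proof also shows where the exponent comes from: forgetting contributes a term of order $\eta$ in (4), rounding contributes one of order $(K\eta)^{-2}$ in (3), and they balance at $\eta=K^{-2/3}$.

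## IV. Lower bound

For completeness we also prove the companion result of [1], which is independent of Theorem 1. This is Meron and Feder's threshold argument with the details supplied, and we claim no new idea in it.

**Theorem 2:** *If a time-invariant deterministic $K$-state machine has $R_U\le\varepsilon$, where $\varepsilon>0$, then $K\ge\varepsilon^{-5/4}/48$.*

**Proof:** Fix $s\in(0,1)$ and let $\sigma=(1-s,s)$. Feed the machine a 0 whenever $p_t(1)>s$, and a 1 otherwise. It eventually repeats a cycle of $\ell$ distinct states. Let $f$ be the fraction of ones read on this cycle. The limiting redundancy in nats is at most $\varepsilon$, so

$$\varepsilon\ge D(f\|s)+\frac1\ell\sum_{t\in\text{cycle}}\ln\frac{\sigma(x_t)}{p_t(x_t)}\ge2(f-s)^2+\frac1\ell\sum_{t\in\text{cycle}}|p_t(1)-s| .$$

Here $D$ is the binary divergence in nats. We used Pinsker's inequality $D(f\|s)\ge2(f-s)^2$, and the bound $\ln(a/b)\ge a-b$ for $0<b\le a\le1$. It follows that $|f-s|\le\sqrt\varepsilon$, and that at least $\ell/2$ states have $p(1)$ within $2\varepsilon$ of $s$.

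Let $L=\varepsilon^{-1/4}/3$. At most $2L^2$ fractions in $[0,1]$ have denominator at most $L$. Their $\sqrt\varepsilon$-neighborhoods have total length at most $4L^2\sqrt\varepsilon<1/2$. For every $s$ outside these neighborhoods we must have $\ell>L$, so at least $L/2$ states lie within $2\varepsilon$ of $s$. Each state is counted for a set of $s$ of length at most $4\varepsilon$. Integrating over $s$ gives $4\varepsilon K\ge L/4$, as required. ∎
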